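# Which Losses Make Consistent Statistical Query Learning Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szörényi showed that, under a known distribution, a Boolean class that is learnable with polynomially many statistical queries is so learnable by every consistent proper learner. We ask which multiclass losses have this property, when a query returns the approximate risk of a hypothesis. We prove that they are exactly the losses whose cost matrix is *sectorial*, and that for every other loss proper queries are exponentially weaker than improper ones. We also determine the price of consistency. If the loss has sector angle $\theta$ and $q$ improper queries of tolerance $\tau$ suffice, then the worst consistent learner uses $\tilde\Theta(q\,\tau^{-4\pi/(\pi-2\theta)})$ queries in the worst case. Tolerance of order $\tau^2$ is necessary and sufficient. For Boolean classes the bounds are tight up to constant factors.

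## 1 Introduction

In the Statistical Query (SQ) model of Kearns [11] the learner sees only approximate expectations. For Boolean concepts under a known distribution, one may assume that each query asks for the error of a hypothesis [4]. Weak learnability in this setting was characterized in [2], and strong learnability in [14, 16, 7]. The characterization of Szörényi [16] has two notable consequences. Queries from outside the class save at most a polynomial, and it is enough to keep querying *any* member of the class that fits the answers so far.

These statements still make sense when there are several labels and different mistakes have different costs. The proof in [16], however, uses the fact that the Boolean error is a squared Euclidean distance. For which losses do the statements remain true?

We answer this for all finite cost matrices that vanish exactly on the diagonal. The negated matrix, restricted to vectors of sum zero, must have its numerical range in a sector of half-angle $\theta<\pi/2$. For symmetric losses this is negative type in the sense of Schoenberg [13]. Thus the statements hold for $|y-y'|^p$ exactly when $p\le2$, and they fail for a metric on five labels.

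The angle also determines how inefficient a consistent learner can be. Suppose that $q\ge\tau^{-2}$ improper queries of tolerance $\tau$ suffice. At tolerance $c\tau^2$ we obtain the following worst-case numbers of queries, where the tilde hides powers of $\log(1/\tau)$.

| Loss | Best proper learner | Worst consistent learner |
|---|---|---|
| $\theta=0$, e.g. Boolean | $\Theta(q/\tau^2)$ | $\Theta(q/\tau^4)$ |
| $0<\theta<\pi/2$ | $\Omega(q/\tau^2)$ and $O(q/\tau^4)$ | $\tilde\Theta(q\,\tau^{-4\pi/(\pi-2\theta)})$ |

For Boolean classes and constant accuracy, Theorems 7 and 8 of [16] give $O(q^2/\tau^4)$ queries at tolerance of order $\tau^2/q$. Our upper bound for consistent learners at $\theta=0$ is a refinement of those two proofs. Positive angles need a different argument, because consistency controls the loss between two queries in one direction only.

**Related models and methods.** For metric losses our model is an instance of learning by distances [1]. Brukhim et al. [3] allow arbitrary asymmetric feedback, and bound the cost of consistent learning by a *dissimilarity dimension*. Their SQ lower bound concerns Boolean classes and rests on [16]. Feldman [8] characterizes the SQ complexity of general problems, with unrestricted queries. Joshi et al. [10] study how the loss affects the power of gradient queries for sparse functions. To our knowledge, it has not been asked how the loss affects the power of proper queries.

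Inequalities like our Lemma 6 occur in the analysis of Galerkin methods [6, 9], with exponents derived from bounds on projections. We need the exact exponent in terms of the angle. We obtain it by the classical method for Markov inequalities at a corner [15].

**Organization of the paper.** Sect. 2 introduces the model, and Sect. 3 constructs classes that are hard for proper queries. Sect. 4 studies the geometry of consistent sequences, and Sect. 5 derives the main results. Sect. 6 treats the best proper learner, Sect. 7 gives examples, and Sect. 8 lists open problems.

## 2 Preliminaries

Let $Y$ be a finite set of at least two labels. A *loss* is a matrix $\ell\in[0,1]^{Y\times Y}$ with $\ell(y,y')=0$ iff $y=y'$. A *concept* is a map $X\to Y$. For a known distribution $\mathcal D$ on $X$, put $L(h,f)=\mathbb E\,\ell(h(x),f(x))$. The positive constants $c,C$, and those in asymptotic notation, depend only on $\ell$ and may change between occurrences. Logarithms are to base 2.

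The target $f^*$ belongs to a known class $\mathcal F$. A *query* is a concept $h$, and an answer with *tolerance* $\tau$ is any number within $\tau$ of $L(h,f^*)$. The query is *proper* if $h\in\mathcal F$. The class is *$(q,\tau,\epsilon)$-learnable* if some deterministic learner, using at most $q$ queries of tolerance $\tau$, always outputs a concept $g$ with error $L(g,f^*)\le\epsilon$. We assume $q\ge1$ and $0<\tau\le1/2$, and we disregard running time. A family $\{(\mathcal F_n,\mathcal D_n)\}$ is *strongly learnable* if $q$ and $1/\tau$ can be taken polynomial in $n$ and $1/\epsilon$.

A learner with tolerance $\delta$ is *consistent* if its queries $h_i$ are proper and satisfy $|L(h_i,h_j)-c_i|\le\delta$ for $i<j$, where $c_i$ is the answer to $h_i$.

Let $\kappa=2/\min_{y\ne y'}\ell(y,y')$. Wherever $f$ and $f'$ differ, any $g$ differs from one of them. Hence
$$L(g,f)\le\epsilon\ \text{ and }\ L(g,f')\le\epsilon\quad\Longrightarrow\quad L(f,f')\le\kappa\epsilon. \tag{1}$$

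**Definition 1.** *Let $0\le\theta<\pi/2$. A real bilinear form $a$ is* $\theta$-sectorial *if for all $u,v$*
$$a(u,u)\ge0,\qquad |a(u,v)-a(v,u)|\le\tan\theta\,\bigl(a(u,u)+a(v,v)\bigr).$$
*The* form of $\ell$ *is $a(u,v)=-u^\top\ell v$ on $V=\{u\in\mathbb R^Y:\sum_yu_y=0\}$. The loss is* sectorial *if its form is $\theta$-sectorial for some $\theta$. The least such $\theta$ is its* angle, *and we put $\beta=2\theta/\pi$ and $\alpha=1-\beta$.*

For the form $u^\top Tv$ of a real matrix $T$, the condition says that $w^*Tw$ lies in $\Sigma=\{\rho e^{i\phi}:\rho\ge0,\ |\phi|\le\theta\}$ for every complex vector $w$.

For a sectorial form write $\|u\|^2=a(u,u)$. Replacing $(u,v)$ by $(tu,v/t)$ in the definition bounds the skew part of $a$ by $\tan\theta\,\|u\|\|v\|$. Therefore
$$|a(u,v)|\le\Lambda\|u\|\|v\|,\qquad\Lambda=1+\tan\theta. \tag{2}$$

We extend the form of $\ell$ to $V$-valued functions by taking expectations. If $\ell$ is sectorial, the square-integrable functions modulo those of norm zero form a Hilbert space, on which $a$ is $\theta$-sectorial. Identify each label with its unit vector in $\mathbb R^Y$. Differences of concepts are then $V$-valued, and
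$$a(g-g',f-f')=L(g,f')-L(g,f)+L(g',f)-L(g',f'). \tag{3}$$
In particular $\|g-f\|^2=L(g,f)+L(f,g)\le2$.

All our hard classes come from one construction. Let $\mu$ be the uniform distribution on $Y$, let $L_0=\mu^\top\ell\mu$, and let $\epsilon_0=L_0/(5\kappa)$.

**Observation 2.** *Let $(v_p)_{p\in P}$ be finitely many $V$-valued functions on a finite probability space $\Omega$, with entries at most $1/(2|Y|)$ in absolute value. Then there are a distribution and concepts $f_p$ such that, for $p\ne p'$,*
$$L(f_p,f_{p'})=L_0-a(v_p,v_{p'})\ge L_0/4 .$$

*Proof.* Draw $\omega\in\Omega$ and an independent uniform sign $\sigma$. Given these, draw independent labels $y_p$ with laws $\mu+\sigma v_p(\omega)$. The input is $(\omega,\sigma,(y_p)_p)$, and $f_p$ returns $y_p$. The terms linear in $\sigma$ vanish in expectation, which gives the equality. The inequality holds because each label has conditional probability at least $1/(2|Y|)$. □

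We say that $f_p$ *realizes* $v_p$. By (1), no hypothesis has error at most $\epsilon_0$ for two of these concepts.

## 3 Classes That Defeat Proper Queries

**Lemma 3.** *If $\ell$ is not sectorial, then there are $u,w\in V$ with $a(u,u)=0$ and $a(w,u)>0$.*

*Proof.* The quadratic form $a(u,u)$ is positive on the difference of two labels. Suppose that it also takes a negative value. Choose $p,p'$, orthogonal for the symmetric part of $a$, with $a(p,p)=1$ and $a(p',p')=-1$. The quadratic form vanishes at both $p\pm p'$, and $a(p,p+p')+a(p,p-p')=2$. So one of these two vectors works, with $w=p$.

Now suppose that the quadratic form is nonnegative, so that its zeros form the kernel $U$ of the symmetric part. If the conclusion fails, then $a(V,U)=0$, and hence also $a(U,V)=0$. Thus $a$ descends to $V/U$, where it is positive definite. By compactness it is sectorial. □

**Theorem 4.** *For every loss, all integers $n\ge1$, $B\ge2$ and all $\tau\le c/n$, there is an $(nB,\tau,0)$-learnable class on which error $\epsilon_0$ requires $B^n-1$ proper queries of tolerance $Cn\tau^2$. If $\ell$ is not sectorial, this holds even with exact answers, and the class consists of $B^n$ concepts with all pairwise losses equal to $L_0$.*

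*Proof.* Fix $u,w\in V$ with entries at most $1/(2|Y|)$ in absolute value and with $\lambda=a(w,u)>0$. If $\ell$ is not sectorial, obtain them by scaling the vectors of Lemma 3. Put $\rho=3\tau/\lambda\le1/n$, and let $\sigma_{i,b}$ for $i\in[n]$, $b\in[B]$ be independent uniform signs. Realize the functions
$$v_s=\rho\sum_{i=1}^n\sigma_{i,s_i}u\quad(s\in[B]^n)\qquad\text{and}\qquad\sigma_{i,b}\,w .$$
The concepts $f_s$ realizing the $v_s$ form the class.

On target $f_s$, the query realizing $\sigma_{i,b}w$ has value $L_0-3\tau\mathbf 1[s_i=b]$. So $nB$ queries identify $s$.

For $s\ne s'$ we have $|L(f_s,f_{s'})-L_0|\le n\rho^2|a(u,u)|$. An adversary can therefore answer $L_0$ to each proper query and exclude only the queried concept. After $B^n-2$ queries, two candidates remain. □

For a loss that is not sectorial, $B=2$ gives an exponential separation. For any loss, taking $B=\lceil1/\tau\rceil$ and $n$ a large constant shows that proper queries of tolerance $\omega(\tau^2)$ admit no bound polynomial in $q$ and $1/\tau$.

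## 4 The Geometry of Consistent Sequences

In this section $a$ is a $\theta$-sectorial form on a Hilbert space with $\|u\|^2=a(u,u)$, and constants depend only on $\theta$.

**Lemma 5.** *A $\theta$-sectorial triangular $n\times n$ matrix $T$ with unit diagonal has operator norm at most $Cn^\beta$.*

*Proof.* If $\theta=0$, then $T$ is symmetric, so $T=I$. Let $\theta>0$ and $G(z)=(I-zT)^{-1}$. This rational function vanishes at infinity, and its only pole is $z=1$, of order at most $n$. For a complex unit vector $w$ and $z\ne0$,
$$|(I-zT)w|\ge|1-z\,w^*Tw|=\frac{\bigl|\bar z-|z|^2w^*Tw\bigr|}{|z|}\ge\frac{\operatorname{dist}(z,\Sigma)}{|z|}.$$

Put $r=(2n)^{-\beta}/2$. On the boundary of the shifted sector $\Sigma-r$ we have $\operatorname{dist}(z,\Sigma)\ge r\sin\theta$ and $|z|\le|z+2r|$. So on this boundary $\|G(z)\|\le|z+2r|/(r\sin\theta)$.

On $\Sigma-r$ define
$$\zeta(z)=\Bigl(\frac{z+r}{1+r}\Bigr)^{1/\beta},\qquad b(z)=\frac{1-\zeta(z)}{1+\zeta(z)}.$$
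The map $\zeta$ takes this sector onto the right half-plane. Hence $|b|=1$ on the boundary, and $b(1)=0$. The function $b(z)^nG(z)/(z+2r)$ is thus holomorphic inside, continuous up to the boundary, and zero at infinity. By the maximum principle its norm is at most $1/(r\sin\theta)$ throughout.

The disc $|z|\le r\sin\theta$ lies in $\Sigma-r$. On it $|\zeta|\le1/(2n)$, so $|b|^{-n}\le\bigl(\frac{2n+1}{2n-1}\bigr)^n\le3$ and $\|G\|\le9/\sin\theta$. Cauchy's estimate gives $\|T\|=\|G'(0)\|\le9/(r\sin^2\theta)$. □

**Lemma 6.** *If $a(w_i,w_j)=0$ for $1\le i<j\le n$, then*
$$c\,n^{-\beta}\sum_i\|w_i\|^2\le\Bigl\|\sum_iw_i\Bigr\|^2\le Cn^\beta\sum_i\|w_i\|^2 .$$

*Proof.* Discard zero vectors, and put $T_{ij}=a(w_i,w_j)/(\|w_i\|\|w_j\|)$ and $x=(\|w_i\|)_i$. The middle term is $x^\top Tx$, so Lemma 5 gives the upper bound.

The lemma also applies to $T^{-1}$, since $(Tw)^*T^{-1}(Tw)=\overline{w^*Tw}$. With $y=T^{-\top}x$, inequality (2) gives
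$$|x|^4=(y^\top Tx)^2\le\Lambda^2(y^\top Ty)(x^\top Tx)\le\Lambda^2\|T^{-1}\|\,|x|^2\,x^\top Tx .$$
This is the lower bound. □

**Definition 7.** *A sequence $v_1,\dots,v_m$ is an* $\eta$-chain *if $|a(v_i-v_{i'},v_j-v_{j'})|\le\eta$ whenever $\max\{i,i'\}<\min\{j,j'\}$. Let $\bar v_A$ be the mean of the $v_i$ with $i\in A$. A set $I\subseteq[m]$ is* $(k,R)$-flat *if $\|\bar v_A-\bar v_B\|\le R$ for all $k$-element sets $A,B\subseteq I$.*

Consistent learners produce chains, and flat sets are hard to learn. Our aim is to split a chain into few flat sets.

**Lemma 8.** *There is a constant $C_0\ge1$ with the following property. Let $N\ge2$, and take an $\eta$-chain of length $N^2$ and diameter at most $R$, where $\eta N^2\le R^2$. Divide it into $N$ consecutive blocks of length $N$. Then two adjacent blocks have means within $C_0RN^{-\alpha/2}$ of each other.*

*Proof.* Put $n=N^2$ and translate so that $v_1=0$. We first remove the errors. Let $E$ be the symmetric matrix with zero diagonal and $E_{ij}=a(v_i,v_j-v_n)$ for $i<j$. Since $\|E\|\le\eta n\le R^2$, the matrix $R^2I-E$ is the Gram matrix of Euclidean vectors $p_i$.

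The direct sum of $a$ and the Euclidean inner product is $\theta$-sectorial, and we denote it by $a$ too. The vectors $\tilde v_i=(v_i,p_i)$ and $z=(v_n,0)$ satisfy $\|\tilde v_i\|\le\sqrt2R$, $\|z\|\le R$ and
$$a(\tilde v_i,\tilde v_j-z)=0\qquad(i<j).$$
Distances between means have not decreased, so it suffices to treat the $\tilde v_i$.

Let $H_j=\operatorname{span}\{\tilde v_i:i<j\}$. By positive definiteness there is a unique $z_j\in H_j$ with $a(H_j,z-z_j)=0$. From $\|z_j\|^2=a(z_j,z)$ we get $\|z_j\|\le\Lambda R$. Write $\tilde v_j=z_j+e_j$. We bound the two parts using the two halves of Lemma 6.

We have $e_j\in H_{j+1}$, $a(H_j,e_j)=0$ and $\|e_j\|\le CR$. Thus $a(e_i,e_j)=0$ for $i<j$. By the upper bound in Lemma 6, the mean of the $e_j$ over any block has squared norm at most $CR^2N^{\beta-1}=CR^2N^{-\alpha}$.

For each $s\le\lfloor N/2\rfloor$, choose $i_s$ in block $2s-1$ and $j_s$ in block $2s$ to maximize $\|z_{j_s}-z_{i_s}\|$. Whenever $i<j$, we have $z_j-z_i\in H_j$ and $a(H_i,z_j-z_i)=0$. Hence Lemma 6 applies to the successive increments of $z_{i_1},z_{j_1},z_{i_2},z_{j_2},\dots$. There are fewer than $N$ increments, and their sum has norm at most $2\Lambda R$. The lower bound in the lemma gives
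$$\sum_s\|z_{j_s}-z_{i_s}\|^2\le CR^2N^\beta .$$
Some term is therefore at most $CR^2N^{-\alpha}$. This term bounds the squared distance between the means of the $z_j$ over blocks $2s-1$ and $2s$. □

**Proposition 9.** *Let $0<r<1$ and $\eta\le cr^2$. The index set of any $\eta$-chain of diameter at most 2 can be partitioned into at most $K$ sets that are $(k,r)$-flat, where*
$$kK\le Cr^{-4/\alpha}\log^C(2/r).$$
*If $\theta=0$, the logarithmic factor can be omitted.*

*Proof.* We first prove a refinement step. *If $N\ge2$ and $\eta N^2\le R^2$, then every $(k,R)$-flat interval splits into at most $2N$ intervals that are $(kN,R')$-flat, where $R'=2C_0RN^{-\alpha/2}$.*

Repeatedly cut off the shortest initial interval that is not $(kN,R')$-flat, as long as there is one. Call the pieces $J_1,J_2,\dots$. Each piece is a flat interval followed by a singleton, and the remainder is flat. So it suffices to show that there are fewer than $N$ pieces.

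Each $J_t$ contains two $kN$-element sets whose means are more than $R'$ apart. If there were $N$ pieces, we could thus successively choose $kN$-element sets $A_t\subseteq J_t$ with $\|\bar v_{A_{t+1}}-\bar v_{A_t}\|>R'/2$. Divide each $A_t$ into $N$ consecutive groups of size $k$. The $N^2$ group means form an $\eta$-chain by bilinearity, and have diameter at most $R$ by flatness. This contradicts Lemma 8 and proves the step.

Now start with the whole index set, which is $(1,2)$-flat. Fix $b\ge2$ with $2C_0b^{-\alpha/2}\le1/2$, and assume $\eta\le r^2/(4b^2)$. While $R>r$, apply the step to every current interval with $N=\lceil bR/r\rceil$. This is allowed because $N\le2bR/r$, and it gives
$$(2b)^{-1/2}\le R'/r\le\tfrac12(R/r)^{1-\alpha/2}.$$
The process ends after $s=O(\log\log(4/r))$ rounds, with $(2b)^{-1/2}r\le R\le r$. The final $k$ is the product of the values of $N$. Hence $R=2(2C_0)^sk^{-\alpha/2}$ and $K\le2^sk$, and the bound follows.

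For $\theta=0$ we use the pigeonhole argument of [16] instead. Assume $\eta\le r^2/16$ and translate so that $v_1=0$. Group the indices by the value $a(v_i,v_m)\in[-4,4]$, using $K=O(r^{-2})$ intervals of length $r^2/16$. Since $a$ is symmetric, within a group all $a(v_i,v_j)$ with $i\ne j$ are within $r^2/8$ of one number $t\in[-4,4]$. For $k$-element subsets $A,B$ of the group, the vector $x=(\mathbf 1_A-\mathbf 1_B)/k$ has sum zero. So
$$\|\bar v_A-\bar v_B\|^2=\sum_{i,j}x_ix_j\bigl(a(v_i,v_j)-t\bigr)\le\frac{16}k+\frac{r^2}2 .$$
Take $k=\lceil32/r^2\rceil$. □

## 5 Characterizing the Losses and the Price of Consistency

**Theorem 10.** *Let $\ell$ be sectorial, let $\mathcal F$ be $(q,\tau,\epsilon)$-learnable, and let $\delta\le c\tau^2$. Every consistent learner with tolerance $\delta$ receives an answer of at most $\kappa\epsilon+\delta$, and so finds a concept of error at most $\kappa\epsilon+2\delta$, within*
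$$O\bigl(q\,\tau^{-4/\alpha}\log^C(1/\tau)\bigr)$$
*queries. If $\theta=0$, the bound is $O(q/\tau^4)$.*

*Proof.* If the queries $h_0,\dots,h_m$ all receive larger answers, then
$$L(h_i,h_j)>\kappa\epsilon,\qquad|L(h_i,h_j)-L(h_i,h_{j'})|\le2\delta\qquad(i<j,j'). \tag{4}$$
We bound the length of any sequence in $\mathcal F$ that satisfies (4).

By (3), the vectors $v_i=h_i-h_0$, $i\in[m]$, form a $4\delta$-chain. Apply Proposition 9 with $r=\tau/(2\Lambda)$. It suffices to show that each flat set $I$ has at most $2kq$ elements. Suppose that $|I|>2kq$. We use the adversary of [16, Theorem 8].

For any query $g$, identity (3) gives
$$L(g,h_i)=L(g,h_0)+L(h_0,h_i)-a(g-h_0,v_i).$$
Among these values for $i\in I$, the means of the $k$ largest and of the $k$ smallest differ by at most $2\delta+\sqrt2\Lambda r\le2\tau$. The adversary returns the midpoint of the $k$-th largest and the $k$-th smallest value. This answer is valid for all but at most $2(k-1)$ of the targets indexed by $I$.

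After $q$ queries at least two targets remain, and the output must have error at most $\epsilon$ for both. This contradicts (1) and (4). □

For the lower bound we need vectors that are extremal for both halves of Lemma 6. They must also be bounded functions, so that Observation 2 applies.

**Lemma 11.** *Let $\ell$ be sectorial and $N\ge2$. On some finite probability space there are $V$-valued functions $x_j,y_j,z_j$ $(j\in[N])$, with entries at most $1/(4|Y|)$ in absolute value, such that*

- (a) *$a(z_s,z_{s'})=a(z_s,z_s)$ for $s\le s'$,*
- (b) *$a(x_j,x_{j'})=0$ for $j'<j$,*
- (c) *$a(y_j,z_s)=a(z_s,x_j)=\lambda_j\mathbf 1[j\le s]$.*

*Here $\lambda_j\ge cN^{-\alpha/2}/\log N$, and $\lambda_j\ge cN^{-1/2}$ if $\theta=0$.*

*Proof.* Let first $\theta=0$. Fix a small $u\in V$ with $a(u,u)>0$, and take independent uniform signs $g_1,\dots,g_N$. Let $S_s$ be the walk $N^{-1/2}\sum_{i\le s}g_i$, stopped when its absolute value first reaches 2 or more. Then $|S_s|\le3$. Put $x_j=y_j=g_ju$ and $z_s=S_su$.

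Property (a) holds because $S_s$ is a martingale, and (b) holds by independence. Moreover, $\mathbb E\,g_jS_s$ is $N^{-1/2}\mathbf 1[j\le s]$ times the probability that the walk makes its $j$-th step. This probability is at least $3/4$ by Kolmogorov's inequality, which gives (c).

Now let $\theta>0$. We construct the vectors in $\mathbb R^N$ and then embed them. Let $T$ be the lower triangular matrix whose entry $T_{ij}$ is the coefficient of $\zeta^{i-j}$ in $(1-\zeta)^\beta$. (Related power weights appear in the examples of [9].) The number $w^*Tw$ is the average of $|\sum_jw_j\zeta^j|^2(1-\zeta)^\beta$ over the unit circle, where $(1-\zeta)^\beta\in\Sigma$. So $T$ is $\theta$-sectorial.

With the standard basis $e_j$, put
$$\hat x_j=T^{-1}e_j,\qquad\hat y_j=T^{-\top}e_j,\qquad\hat z_s=N^{-\alpha/2}(e_1+\dots+e_s).$$
For the form of $T$, property (a) follows from triangularity, (b) follows from $\hat x_j^\top T\hat x_{j'}=(T^{-1})_{j'j}$, and (c) holds with $\lambda_j=N^{-\alpha/2}$. Also $\hat x_j^\top T\hat x_j=\hat y_j^\top T\hat y_j=1$. Finally, $\sum_{i,j\le s}T_{ij}$ is the coefficient of $\zeta^{s-1}$ in $(1-\zeta)^{\beta-2}$, so
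$$\hat z_s^\top T\hat z_s=N^{-\alpha}\prod_{i=1}^{s-1}(1+\alpha/i)\le3 .$$

By the minimality of $\theta$, the skew part of $a$ has norm exactly $\tan\theta$ on $V$ modulo null vectors. This norm is attained at an orthonormal pair. Thus there are $u_1,u_2\in V$ with
$$a(u_1,u_1)=a(u_2,u_2)=1,\qquad a(u_1,u_2)=-a(u_2,u_1)=\tan\theta .$$
Write $T=S+A$ with $S$ symmetric and $A$ skew. Sectoriality of $T$ says that
$$\Gamma=\frac12\begin{pmatrix}S&A\cot\theta\\-A\cot\theta&S\end{pmatrix}$$
is positive semidefinite. For a random vector $g\in\mathbb R^{2N}$ with $\mathbb E\,gg^\top=I$, define
$$\Phi w=\langle g,\Gamma^{1/2}(w,0)\rangle\,u_1+\langle g,\Gamma^{1/2}(0,w)\rangle\,u_2 .$$
Expanding gives $a(\Phi w,\Phi w')=w^\top Sw'+w^\top Aw'=w^\top Tw'$.

For our $3N$ choices of $w$, this formula pairs $g$ with $6N$ vectors of length at most 2. We choose $g$ by truncation, an idea also used in [5]. Draw $g_0$ uniformly from $\{\pm1\}^{2N}$, and replace it by 0 if one of its $6N$ pairings exceeds $C\sqrt{\log N}$ in absolute value. By Hoeffding's inequality this has probability at most $(4N)^{-2}$. Hence $M=\mathbb E\,g_0g_0^\top$ satisfies $\|I-M\|\le1/(8N)$.

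The vector $g=M^{-1/2}g_0$ has $\mathbb E\,gg^\top=I$ and $|g-g_0|\le1$. All its pairings are therefore $O(\sqrt{\log N})$. Take for $x_j,y_j,z_j$ the images of $\hat x_j,\hat y_j,\hat z_j$ under $c\,\Phi/\sqrt{\log N}$. □

**Theorem 12.** *Let $\ell$ be sectorial, $\tau\le c$ and $q\ge C\log(1/\tau)$. There are a $(q,\tau,0)$-learnable class and a target on which some consistent learner, even with exact answers, makes*
$$\Omega\bigl(q\,(\tau\log(1/\tau))^{-4/\alpha}\bigr)$$
*queries, each of error at least $L_0/4$. If $\theta=0$, the bound is $\Omega(q/\tau^4)$.*

*Proof.* Apply Lemma 11 with $N=\lfloor c(\tau\log(1/\tau))^{-2/\alpha}\rfloor$, or with $N=\lfloor c\tau^{-2}\rfloor$ if $\theta=0$, so that all $\lambda_j>2\tau$. Let $B=\lfloor q/2\rfloor$, and take fresh independent uniform signs $\sigma_{s,b}$. The class realizes the functions
$$v_{s,b,j}=z_s+\sigma_{s,b}\,x_j\qquad(s,j\in[N],\ b\in[B]).$$
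We also realize all $y_i$ and $\sigma_{s,b}z_i$, to serve as improper queries. By (c),
$$a(y_i,v_{s,b,j})=\lambda_i\mathbf 1[i\le s],\qquad a(\sigma_{s,b'}z_i,v_{s,b,j})=\lambda_j\mathbf 1[b'=b,\ j\le i].$$
An improper learner finds $s$ by binary search. It then finds $b$ by trying each $b'$ with $i=N$, and finds $j$ by another binary search. This takes at most $B+2\lceil\log N\rceil\le q$ queries.

Order the class lexicographically, with $s$ and $b$ increasing and $j$ decreasing. By (a) and (b), the loss of concept $(s,b,j)$ against *every* later concept equals $L_0-a(z_s,z_s)$. So if the target is the last concept, it is consistent to query the whole class in this order. The first $N^2B-1$ queries have error at least $L_0/4$. □

The dimension $d_0$ of [16] also has an analogue for every loss. Let $d_\ell(\mathcal F,\epsilon)$ be the largest $d$ for which some $f_1,\dots,f_d\in\mathcal F$ have all losses $L(f_i,f_j)$, $i<j$, greater than $\epsilon$ and within $1/d$ of each other. The restriction to $i<j$ follows [3]. We can now state the main result.

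**Corollary 13.** *For any loss $\ell$ the following are equivalent:*

1. *$\ell$ is sectorial;*
2. *every strongly learnable family is strongly learnable with proper queries;*
3. *every strongly learnable family is strongly learnable by all consistent learners, at a suitable inverse polynomial tolerance;*
4. *every strongly learnable family has $d_\ell(\mathcal F_n,\epsilon)$ polynomially bounded in $n$ and $1/\epsilon$.*

*Proof.* Assume 1. Theorem 10, with accuracy $\epsilon/(2\kappa)$ and $\delta=\min\{c\tau^2,\epsilon/4\}$, gives 3 and hence 2. A witness for $d_\ell$ of size at least $1/\delta$ satisfies (4) for these parameters, which gives 4. If 1 fails, Theorem 4 with $B=2$ and $\tau=c/n$ refutes the other three statements. □

With more than two labels, Kearns's original queries $\mathbb E\,\psi(x,f^*(x))$, for $\psi:X\times Y\to[0,1]$, may be stronger than loss queries. Comparing with them changes the condition only slightly.

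**Corollary 14.** *Every family that is strongly learnable with Kearns's queries is strongly learnable with proper loss queries if and only if $a(u,u)>0$ for all nonzero $u\in V$. In that case Theorem 10 also holds when its hypothesis refers to Kearns's queries.*

*Proof.* A positive definite form on $V$ is sectorial, and its norm is equivalent to the Euclidean one. On differences of concepts, each of Kearns's queries is then a linear functional of norm at most $C$. So the adversary in Theorem 10 works with $r=c\tau$.

Otherwise some nonzero $u$ has $a(u,u)=0$. Use a small multiple of it in the class of Theorem 4, with $B=2$ and $\rho=1/n$. All pairwise losses equal $L_0$, so $2^n-1$ proper queries are needed. However, with $\sigma$ the sign from Observation 2, the query $\psi=(1+\sigma\sigma_{i,b}u_y)/2$ has value $(1+\rho|u|^2\mathbf 1[s_i=b])/2$. Hence $2n$ such queries of tolerance $c/n$ identify the target. □

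## 6 Proper vs. Consistent Learning

The exponent $4/\alpha$ tends to infinity as $\theta\to\pi/2$. A proper learner that chooses its queries well avoids this. In fact it can answer arbitrary queries online, whether or not the class is learnable. The potential argument below is similar to that of Feldman [7].

We use the Lions–Stampacchia theorem [12] in the following form. If $a$ is a bounded coercive bilinear form on a real Hilbert space and $Q$ is nonempty, closed and convex, then for every $z$ some $w\in Q$ satisfies $a(w-z,x-w)\ge0$ for all $x\in Q$.

**Theorem 15.** *Let $\ell$ be sectorial and let $\mathcal F$ be any class. Any $q$ adaptive queries can be answered with tolerance $\tau$ using $O(\tau^{-4}(q+\tau^{-2}))$ proper queries of tolerance $\delta=c\tau^2$. If $\theta=0$, then $O(\tau^{-2}(q+\tau^{-2}))$ such queries suffice.*

*Proof.* Query some $h_0\in\mathcal F$ and take it as the origin, writing $f$ for $f-h_0$. By (3), a proper query $h$ gives $a(h,f^*)$ within $2\delta$. To answer a query $g$, it suffices to find $a(g,f^*)$ within $\tau/2$.

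We maintain a point $z$ in the closed convex hull $Q$ of $\mathcal F$, initially 0. Given $g$, we test each nonempty set among the two sets $\mathcal F'=\{f\in\mathcal F:\pm a(g,f-z)>\tau/2\}$. If neither contains the target, then $a(g,z)$ is a good estimate.

To test $\mathcal F'$, apply the Lions–Stampacchia theorem to its closed convex hull. With $s=\|w-z\|^2$, the resulting point $w$ satisfies in particular
$$a(w-z,f-z)\ge3s/4\qquad(f\in\mathcal F'). \tag{5}$$
By (2), every $w$ in this hull has $s\ge\tau^2/(8\Lambda^2)$.

By random sampling (Maurey's argument), each point of $Q$ is within $O(m^{-1/2})$ of an average of $m$ members of $\mathcal F$. Apply this to $w$ and $z$. Then $O(\tau^{-4})$ proper queries estimate $a(w-z,f^*-z)$ with error less than $s/4$.

If the estimate is below $s/2$, then $f^*\notin\mathcal F'$ by (5). Otherwise $f^*$ lies in the convex set $\{x\in Q:a(w-z,x-z)\ge s/4\}$, whose distance from $z$ is at least $\sqrt s/(4\Lambda)$. We replace $z$ by its nearest point in this set and restart the work on $g$. This decreases $\|z-f^*\|^2$ by $\Omega(\tau^2)$. Hence there are $O(\tau^{-2})$ restarts and $O(q+\tau^{-2})$ tests in total.

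If $\theta=0$, we make two changes. First, we find $w$ by the Frank–Wolfe method. Start with $w\in\mathcal F'$, and while some $f$ violates (5), replace $w$ by $w+(s/8)(f-w)$. Each step decreases $s$ by at least $s^2/32$, so it increases $1/s$ by at least $1/32$. The final $w$ is thus a convex combination of $O(\tau^{-2})$ concepts, which we query.

Second, we update $z$ to $z+(w-z)/4$. Since $a(w-z,f^*-z)\ge s/4$, this decreases $\|z-f^*\|^2$ by at least $s/16$. Now $z$ is always a convex combination of concepts already queried, so each test costs $O(\tau^{-2})$ queries. □

For $\theta=0$ and $q\ge\tau^{-2}$ this is optimal, even for learning. The random walk construction in Lemma 11 works for every loss, and it satisfies (b) for all $j\ne j'$. Use it in Theorem 12 and keep only the concepts with $s=1$. This class is $(q,\tau,0)$-learnable and has $NB=\Omega(q/\tau^2)$ members with equal pairwise losses. Reaching error $\epsilon_0$ therefore takes $NB-1$ proper queries.

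## 7 Some Concrete Losses

**Two labels and the 0–1 loss.** With two labels $V$ is one-dimensional, so every loss has angle 0. For the 0–1 loss on any number of labels, $a$ is the Euclidean inner product. The first row of the table in Sect. 1 applies in both cases.

**Ordinal labels.** Let $Y=\{0,\dots,M\}$ with $M\ge2$, and $\ell(y,y')=|y-y'|^p/M^p$.

- For $0<p<2$ the form is positive definite [13], so consistent learners compete even with Kearns's queries.
- For $p=2$ it is positive semidefinite of rank one, so they compete with improper loss queries but not with Kearns's.
- For $p>2$ the vector $u=(1,-2,1,0,\dots)$ has $a(u,u)=2(4-2^p)/M^p<0$, so proper queries are exponentially weaker than improper loss queries.

**Metrics.** Take the normalized path metric of $K_{2,3}$. The vector $u=(3,3,-2,-2,-2)$ has $a(u,u)<0$. So the triangle inequality does not suffice.

**One expensive confusion per label.** Let $Y=\mathbb Z_M$ and $\ell(y,y+1)=1$, and let every other mistake cost $t\in(0,1]$. On $V$ the form is given by a normal operator with eigenvalues $t-(1-t)\omega$, where $\omega^M=1$ and $\omega\ne1$. Its numerical range is their convex hull.

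- For $M=3$ and $t=1/2$ we get $\theta=\pi/6$, and the price of consistency is $\tilde\Theta(q/\tau^6)$.
- For $M=4$ we get $\tan\theta=(1-t)/t$. Thus every real exponent in $[4,\infty)$ occurs with four labels.
- For $M=6$ and $t=1/3$ all eigenvalues have nonnegative real part, but two are nonzero and purely imaginary. The symmetrized loss has negative type, and yet the exponential separation holds for $\ell$.

## 8 Open Problems

For $\theta>0$, the cost of the best proper learner lies between $q/\tau^2$ and $q/\tau^4$. We do not know whether its exponent depends on the angle. The logarithmic gap between Theorems 10 and 12 also remains.

Our constants may depend on the label set. A characterization for infinite label sets would need a quantitative version of Lemma 3.

## References

1. Ben-David, S., Itai, A., Kushilevitz, E.: Learning by distances. Inform. Comput. **117**(2) (1995) 240–250
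2. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)
3. Brukhim, N., Dudík, M., Pacchiano, A., Schapire, R.: A unified model and dimension for interactive estimation. arXiv:2306.06184 (2023)
4. Bshouty, N.H., Feldman, V.: On using extended statistical queries to avoid membership queries. J. Mach. Learn. Res. **2** (2002) 359–395
5. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: FOCS (2004)
6. Feischl, M.: Inf-sup stability implies quasi-orthogonality. Math. Comp. **91** (2022); arXiv:2008.12198
7. Feldman, V.: A complete characterization of statistical query learning with applications to evolvability. In: FOCS (2009); arXiv:1002.3183
8. Feldman, V.: A general characterization of the statistical query complexity. In: COLT (2017); arXiv:1608.02198
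9. Gantumur, T.: Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265 (2026)
10. Joshi, N., Misiakiewicz, T., Srebro, N.: On the complexity of learning sparse functions with statistical and gradient queries. In: NeurIPS (2024)
11. Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM **45**(6) (1998) 983–1006
12. Lions, J.-L., Stampacchia, G.: Variational inequalities. Comm. Pure Appl. Math. **20** (1967) 493–519
13. Schoenberg, I.J.: On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. Ann. of Math. **38** (1937) 787–793
14. Simon, H.U.: A characterization of strong learnability in the statistical query model. In: STACS (2007) 393–404
15. Szegő, G.: Über einen Satz von A. Markoff. Math. Z. **23** (1925) 45–61
16. Szörényi, B.: Characterizing statistical query learning: simplified notions and proofs. In: ALT (2009)
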